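# Regularization and the Cost of a Kernel Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many queries to a graph of arbitrary size and degree are needed to estimate one entry of the kernel $K=r(\tilde L)^{-1}$ to within $\epsilon$. Let $1/r$ be continuous, not affine, and analytic at both ends of the spectrum. We show that the optimal exponent of $1/\epsilon$ is exactly $\max\{2,\pi/(2\alpha)\}$, where $\alpha\le\pi/2$ is the half-angle of the widest lens with tips $0$ and $2$ in which $1/r$ is holomorphic. For estimators built from independent random walks out of the two vertices, the exponent is exactly $\pi/\alpha$. Such estimators therefore lose up to a square against our algorithm, whose walks fork halfway.

## 1 Introduction

Smola and Kondor [2003] attach to each regularization function $r$ a kernel $K=r(\tilde L)^{-1}$ on the vertices of a graph. They observe that a learning algorithm may need only a few entries of $K$, and suggest computing them from a polynomial that is uniformly close to $1/r$. The cost is exponential in the degree of the polynomial, with the largest vertex degree as its base. This raises a question about the whole family. *If the graph may have hubs and any algorithm is allowed, how does the cost of one entry depend on $r$?*

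The usual way to remove the dependence on vertex degrees is to sample random walks [Cohen-Steiner et al., 2018, Andoni et al., 2019, Reid et al., 2024]. About $\epsilon^{-2}$ walks suffice when $K$ is an absolutely convergent power series in the normalized adjacency matrix.

Existing lower bounds address other problems. Montanaro and Shao [2024] treat every continuous function of a general sparse Hermitian matrix, but their hard matrices are not graph Laplacians. For estimating the whole spectral density of a graph, Jin et al. [2023] and Peng et al. [2026] prove exponential lower bounds against random walks, and Li et al. [2026] against adaptive queries. Sharp bounds exist for particular quantities such as PageRank and effective resistance [Cui et al., 2026]. We know of no earlier result that gives the exponent for a general regularizer, even a polynomial one.

In this paper we find that exponent. Bernstein's classical theorem relates the degree of polynomial approximation to an ellipse of analyticity. For query cost, the ellipse is replaced by a lens. Both the algorithm and the matching lower bound appear to be new. Complex analysis has produced sharp sampling exponents before, notably in population recovery [Polyanskiy et al., 2017]. Other borrowed tools are credited where they are used.

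**Outline of the Paper:** Section 2 states the theorem and gives examples. Section 3 contains the algorithm, and Section 4 shows that any fast algorithm forces $1/r$ to continue analytically. Appendix A supplies the baseline bound $\epsilon^{-2}$.

## 2 Lenses

### 2.1 Queries and Exponents

Graphs are finite, simple and unweighted, with vertices $1,\dots,n$ and degrees $d_v\ge1$. Let $W$ be the adjacency matrix and $D$ the diagonal degree matrix. Put $P=D^{-1}W$ and $\tilde W=D^{-1/2}WD^{-1/2}=I-\tilde L$. We write

$$K=g(\tilde W),\qquad g(x)=1/r(1-x),$$

and assume throughout that $g$ is real and continuous on $[-1,1]$.

An algorithm receives $n$ and two vertices $i,j$. It may adaptively ask for the degree of a vertex, for its $k$-th neighbor, or whether two vertices are adjacent. Let $Q(\epsilon)$ be the least number of queries with which a randomized algorithm can return $K_{ij}\pm\epsilon$ with probability at least $2/3$, for all graphs and all $i,j$.

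A **walk algorithm** sees only the names and degrees of the vertices on independent simple random walks started at $i$ or $j$. It chooses their lengths in advance, possibly at random. Let $Q_{\rm walk}(\epsilon)$ be the least total number of steps that suffices. Define

$$\kappa=\limsup_{\epsilon\to0}\frac{\log Q(\epsilon)}{\log(1/\epsilon)},\qquad \kappa_{\rm walk}=\limsup_{\epsilon\to0}\frac{\log Q_{\rm walk}(\epsilon)}{\log(1/\epsilon)} .$$

For $0<a\le\pi/2$, the **lens**

$$\mathcal L_a=\Big\{z\in\mathbb C:\ \Big|\arg\frac{1+z}{1-z}\Big|<a\Big\}$$

is bounded by two circular arcs that meet $[-1,1]$ at angle $a$ at its endpoints. In particular, $\mathcal L_{\pi/2}$ is the unit disc. Let $\alpha$ be the supremum of those $a\le\pi/2$ for which $g$ extends holomorphically from $(-1,1)$ to $\mathcal L_a$. If there are none, put $\alpha=0$ and $1/\alpha=\infty$.

**Theorem 1 (Cost of an Entry).** *If $g$ is not affine, then*

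$$\kappa\ge\max\Big\{2,\frac{\pi}{2\alpha}\Big\},\qquad \kappa_{\rm walk}\ge\frac{\pi}{\alpha}. \tag{1}$$

*If $g$ is also analytic at $-1$ and $1$, then both inequalities are equalities.*

Affine $g$, such as the one-step random walk kernel, needs only three queries.

### 2.2 Examples of Kernels

For rational $r$, the angle $\alpha$ is the minimum of $\pi/2$ and the values $|\arg(\lambda/(2-\lambda))|$ at the complex zeros $\lambda$ of $r$. Theorem 1 gives the following, for integers $m,p\ge2$.

| Regularizer | $\alpha$ | $\kappa$ | $\kappa_{\rm walk}$ |
|---|---|---|---|
| Regularized Laplacian, diffusion, $p$-step walk, inverse cosine | $\pi/2$ | $2$ | $2$ |
| $1+(\sigma\lambda)^m$, limiting values as $\sigma\to\infty$ | $\pi/m$ | $\max\{2,m/2\}$ | $m$ |
| $1+(\sigma\lambda/(2-\lambda))^m$, any $\sigma>0$ | $\pi/m$ | $\max\{2,m/2\}$ | $m$ |
| $1/r$ not analytic at some point of $(0,2)$ | $0$ | $\infty$ | $\infty$ |

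Thus the penalty $I+(\sigma\tilde L)^m$ has the Monte Carlo exponent $2$ for every $\sigma$ precisely when $m\le4$. A nonzero kernel that discards all frequencies above a cutoff in $(0,2)$ admits no polynomial bound, even if it is infinitely differentiable.

Approximation degree does not predict these costs. For large $\sigma$, the regularized Laplacian needs polynomials of higher degree than any fixed kernel in the third row, yet its exponent remains $2$.

## 3 Forked Walks

In this section $g$ is analytic at $\pm1$, and we fix $0<a<\alpha$. Constants may depend on $g$ and $a$, and $\tilde O$ hides powers of $\log(1/\epsilon)$. The imaginary unit is written $\mathrm i$.

### 3.1 Sums of Squares

**Lemma 1 (Decomposition).** *For small $\epsilon$ there are an integer $N=O(\log(1/\epsilon))$, a set $\Xi$ of $\tilde O(1)$ real numbers, and complex polynomials $U_\xi$ of degree less than $N$ such that*

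$$\Big|g-\sum_{\xi\in\Xi}\gamma_\xi U_\xi^2\Big|\le\epsilon\quad\text{and}\quad |U_\xi|\le1\qquad\text{on }[-1,1]. \tag{2}$$

*Here $e^{a|\xi|}=O(1/\epsilon)$, $\gamma_\xi=O(e^{-a|\xi|})$, and the coefficients of $U_\xi$ are $O(e^{\pi|\xi|/4})$.*

**Proof** For some $b>1$, the function $g$ is holomorphic near the closure of $b\mathcal L_a$. The substitution

$$u=\log\frac{b+z}{b-z},\qquad z=b\tanh\frac u2 \tag{3}$$

maps $b\mathcal L_a$ onto the strip $|\operatorname{Im}u|<a$. On the closed strip, $h(u)=g(z)(1-z^2/b^2)$ is $O(e^{-|\operatorname{Re}u|})$. Shifting the contour gives

$$\hat h(\xi):=\int_{\mathbb R} h(u)e^{-\mathrm i\xi u}\,du=O(e^{-a|\xi|}).$$

Poisson summation with period $T\ge1$ reads

$$\sum_{m\in\mathbb Z}h(u+mT)=\frac1T\sum_{\xi\in2\pi\mathbb Z/T}\hat h(\xi)e^{\mathrm i\xi u}.$$

For $z\in[-1,1]$, the variable $u$ is real and bounded. The terms with $m\ne0$ and those with $|\xi|>T/a$ therefore total $O(e^{-T})$. Let $\Xi$ consist of the remaining frequencies. Then

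$$g=\frac1T\sum_{\xi\in\Xi}\hat h(\xi)V_\xi^2+O(e^{-T}),\qquad V_\xi(z)=(1-z^2/b^2)^{-1/2}e^{\mathrm i\xi u/2}.$$

The function $V_\xi$ is holomorphic for $|z|<b$, where $|\operatorname{Im}u|<\pi/2$. It is $O(1)$ on $[-1,1]$ and $O(e^{\pi|\xi|/4})$ on $|z|=\sqrt b$. Its $k$-th Taylor coefficient is thus $O(e^{\pi|\xi|/4}b^{-k/2})$.

Truncating after $N=O(T)$ terms changes each $V_\xi$ by at most $e^{-T}$ on $[-1,1]$, and $T^{-1}\sum|\hat h(\xi)|=O(1)$. Take $T=\log(C/\epsilon)$ and divide the truncations by a constant. ■

### 3.2 Estimating a Square

If $U$ has coefficients of size $B$, those of $U^2$ can have size $B^2$, and direct sampling pays $B^4$. We pay only $B^2$ by walking to a random midpoint and launching many walks from there.

The estimator combines importance sampling of an inner product, as in Tang [2019], with thresholding [Donoho and Johnstone, 1994] and multilevel averaging [Giles, 2008].

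**Theorem 2 (Forked Walks).** *Let $U(x)=\sum_{k<N}u_kx^k$ satisfy $|U|\le1$ on $[-1,1]$ and $|u_k|\le B$, where $B\ge1$. For $0<\eta\le1$, the entry $[U(\tilde W)^2]_{ij}$ can be estimated with root mean square error $\eta$ using*

$$O\big(B^2N^3\eta^{-2}\log^3(2BN/\eta)\big)$$

*queries.*

**Proof** By symmetry, assume $\tau:=d_i/d_j\le1$. Put $M=B^2N^2$. For a random walk $X_0=v,X_1,\dots,X_{N-1}$, define

$$Y=\frac1{BN}\sum_k u_k\mathbf 1[X_k=i],\qquad Y'=\frac{\sqrt\tau}{BN}\sum_k u_k\mathbf 1[X_k=j],$$

$$H=\frac1N\sum_k\big(\mathbf 1[X_k=i]+\tau\mathbf 1[X_k=j]\big).$$

Their means $y,y',h$ are functions of $v$. Note that

$$|Y|,|Y'|\le1,\qquad |Y|\le H\le2,\qquad |Y'|^2\le H. \tag{4}$$

Since $\tilde W=D^{1/2}PD^{-1/2}$, we have

$$U(\tilde W)_{vi}=\sqrt{Md_v/d_i}\;y,\qquad U(\tilde W)_{vj}=\sqrt{Md_v/d_i}\;y'.$$

*The midpoint.* Choose $i$ or $j$ by a fair coin, and choose $k\in\{0,\dots,N-1\}$ uniformly. Let $v$ be the end of a $k$-step walk from the chosen vertex. By reversibility, $v$ has probability $d_vh/(2d_i)$. Vertices with $h=0$ have $y=y'=0$. With $\Phi=yy'/h$, it follows that

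$$[U(\tilde W)^2]_{ij}=2M\,\mathbb E\Phi,\qquad \mathbb E\,\frac{|y|^2+|y'|^2}{h}\le\frac1M. \tag{5}$$

The inequality holds because the columns of $U(\tilde W)$ have norm at most one.

*The fork.* Run $m$ independent walks from $v$, giving sample means $\hat y,\hat y',\hat h$. Set $\delta=C\log(2mM)/m$ for a large absolute constant $C$. By (4) and Bernstein's inequality, with conditional probability at least $1-1/(mM)$ all three sampling errors are at most $\sqrt{\delta h}+\delta$. Define

$$\Phi_m=\begin{cases}\hat y\hat y'/\hat h&\text{if }|\hat y|^2>100\,\delta\hat h,\\ 0&\text{otherwise.}\end{cases}$$

We claim that on this event

$$|\Phi_m-\Phi|\le20\,(|y|+|y'|)\sqrt{\delta/h}. \tag{6}$$

If $h\le\delta$, then $|\hat y|\le\hat h\le3\delta$, so the threshold is not exceeded. Also $|y|\le h\le\sqrt{\delta h}$, which gives (6).

If $h>\delta$, the sampling errors are at most $s:=2\sqrt{\delta h}$, and $\hat h\le3h$. When the threshold is not exceeded, $|y|\le20\sqrt{\delta h}$, and again (6) holds.

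When it is exceeded, $|\hat y|\le\hat h$ gives $\hat h>100\delta$. Since $\sqrt{\hat h}\le\sqrt h+\sqrt\delta$, we get $h>81\delta$. Hence $\hat h\ge7h/9$, $|\hat y|>4s$ and $|y|\ge s$. Using $|y|\le h$,

$$|\Phi_m-\Phi|\le\frac{|\hat y\hat y'-yy'|}{\hat h}+\frac{|yy'|\,|\hat h-h|}{h\hat h}\le\frac{2s(|y|+|y'|)}{\hat h}.$$

This proves (6). We always have $|\Phi_m|,|\Phi|\le1$, so (5) and (6) yield

$$\mathbb E|\Phi_m-\Phi|^2=O\Big(\frac{\log(2mM)}{mM}\Big). \tag{7}$$

Moreover, $\mathbb E|\Phi|^2\le\mathbb E|y'|^2\le2/M$.

*Averaging.* Let $m_*$ be a power of two and put $\Phi_{1/2}=0$. For each $m=1,2,4,\dots,m_*$, average $m_*/m$ independent copies of $\Phi_m-\Phi_{m/2}$, using the same midpoint for the two terms of a copy. Add these independent averages.

The sum has mean $\mathbb E\Phi_{m_*}$. By (7), its squared bias and the variance of each average are $O(\log(2m_*M)/(m_*M))$. After multiplication by $2M$, the mean square error is $O(M\log^2(2m_*M)/m_*)$. The number of queries is $O(Nm_*\log(2m_*))$. Choose $m_*$ of order $M\eta^{-2}\log^2(2M/\eta)$. ■

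### 3.3 The Upper Bounds

Apply Theorem 2 to each term of (2), with $\eta$ a small constant times $\epsilon e^{a|\xi|}/|\Xi|$. The total root mean square error is $O(\epsilon)$, and the number of queries is

$$\tilde O\Big(\epsilon^{-2}\max_{\xi\in\Xi}e^{(\pi/2-2a)|\xi|}\Big)=\tilde O\big(\epsilon^{-\max\{2,\pi/(2a)\}}\big).$$

For a walk algorithm, expand $\sum\gamma_\xi U_\xi^2=\sum p_kx^k$. Lemma 1 gives $\sum|p_k|=\tilde O(\epsilon^{1-\pi/(2a)})$. If $d_i\le d_j$ and the walk starts at $i$, then

$$\sqrt{d_i/d_j}\,\sum_kp_k\mathbf 1[X_k=j]$$

has mean $\sum p_k[\tilde W^k]_{ij}$ and modulus at most $\sum|p_k|$. Averaging achieves root mean square error $O(\epsilon)$ in $\tilde O(\epsilon^{-\pi/a})$ steps.

Rescale $\epsilon$, apply Chebyshev's inequality, and let $a\uparrow\alpha$. This proves both upper bounds in Theorem 1.

## 4 Graphs with Two Hubs

From now on $g$ need only be continuous. Fix $b\in(0,1)$. Choose $d\ge9$ so large that, with $R=\sqrt{d-1}$,

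$$\frac{2R}{d+1}<b<\frac{d-2}{d+1}. \tag{8}$$

Put $\theta=d/(d+1)$. Constants may depend on $g$, $b$ and $d$.

### 4.1 Labeled Trees

Let $T_d$ be the $d$-regular tree, with root $o$ and adjacency operator $A$. A **labeling** is a random function $f:T_d\to\{\pm1\}$ whose law is invariant under tree automorphisms and under $f\mapsto-f$. Write $c_k=\mathbb Ef(u)f(v)$ for vertices at distance $k$. For any sequence $c$, write $c(w)=\sum_{k\ge1}c_kw^k$.

We use two published facts.

- For every labeling there is a sequence of finite labeled graphs in which, for each fixed radius, the ball around a uniform vertex converges in law to the ball around $o$ in $(T_d,f)$ [Bowen, 2003; Benjamini et al., 2015, Theorem 5.1].
- For $x\in[-\theta,\theta]$, let $\phi_k(x)$ be the value at distance $k$ of the radial eigenfunction of $A$ with eigenvalue $(d+1)x$ and $\phi_0=1$. Then the matrix $\phi_{\operatorname{dist}(u,v)}(x)$ is positive semidefinite [Figà-Talamanca and Nebbia, 1991, Chapter II].

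Take the finite graphs from the first fact and delete loops and repeated edges, which does not affect the limit. Add a disjoint copy with reversed labels. Then take a number of disjoint copies of the result, this number tending to infinity. Finally, join a new vertex $i$ to all vertices labeled $+1$, and a new vertex $j$ to all those labeled $-1$. We call these the **hub graphs** of $f$. Each has an automorphism exchanging $i$ and $j$.

Introduce the variable $w$, with $|w|<R$, and the functions $\zeta,S,\beta$ by

$$z=\frac{w+R^2/w}{d+1},\qquad \zeta=\frac w{R^2},\qquad S=\frac{\zeta}{1-\zeta^2},\qquad \beta=\frac d{d-1}S.$$

Both $|S|$ and $|\beta|$ are comparable to $|w|$. Direct substitution shows that $((d+1)z-A)^{-1}$ has entry $S\zeta^k$ at distance $k$. There are $dR^{2k-2}$ vertices at distance $k\ge1$ from $o$. For a bounded sequence $\rho$ and large $z$, we therefore have

$$\sum_v\big[((d+1)z-A)^{-1}\big]_{ov}\,\rho_{\operatorname{dist}(o,v)}=\rho_0S+\beta\rho(w). \tag{9}$$

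In particular, if $\rho_k=\int\phi_k\,d\nu$ for a signed measure $\nu$ on $[-\theta,\theta]$, then

$$\rho_0S+\beta\rho(w)=\frac1{d+1}\int\frac{d\nu(x)}{z-x}. \tag{10}$$

**Lemma 2 (Limit of the Entry).** *Along the hub graphs of $f$, the entry $K_{ij}$ converges to $K_*-\frac12\int g\,d\mu_f$. Here $K_*$ does not depend on $f$, and $\mu_f$ is the probability measure with*

$$\int\frac{d\mu_f(x)}{z-x}=\frac1{z-S-\beta c(w)}\qquad\text{for large }z. \tag{11}$$

**Proof** Let $\mu^\pm$ be the spectral measures of $\tilde W$ at $(\boldsymbol e_i\pm\boldsymbol e_j)/\sqrt2$. Then $2K_{ij}=\int g\,d\mu^+-\int g\,d\mu^-$, and the moments of $\mu^\pm$ are $P^k(i,i)\pm P^k(i,j)$.

Split a walk at its visits to the hubs. In the limit, an excursion enters a tree at $o$, follows a path of some length $m$ to a vertex $v$, and leaves to a hub. Each such path has probability $(d+1)^{-m-1}$. The excursion takes $m+2$ steps, and it changes hubs exactly when $f(o)f(v)=-1$.

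Hence all moments converge, and so do the measures. The limit of $\mu^+$ does not involve $f$. Summing over sequences of excursions, the Cauchy transform of the limit of $\mu^-$ is

$$\frac1z\Big(1-\sum_{m\ge0}z^{-m-2}(d+1)^{-m-1}\,\mathbb E\big[f(o)(A^mf)(o)\big]\Big)^{-1}.$$

By (9), this equals (11). ■

### 4.2 Gaussian Labels

We need labelings whose covariances can be perturbed freely. For $t\in\{b,\theta\}$, let

$$\Omega_t=\{w:\ |w|<R,\ z(w)\notin[-t,t]\}.$$

This is a disc with two opposite real slits running in from its boundary, and it contains the open unit disc. The map $w\mapsto z$ identifies it conformally with $\hat{\mathbb C}\setminus[-t,t]$.

Let $\mathcal B_t$ be the Banach space of sequences $(c_k)_{k\ge1}$ for which $c(w)$ extends to a bounded holomorphic function on $\Omega_t$. Give it the supremum norm $\|c\|_t$. Then $|c_k|\le\|c\|_\theta\le\|c\|_b$. Products and functions of sequences will be taken termwise.

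**Lemma 3 (Termwise Products).** *If $c\in\mathcal B_\theta$ and $\chi\in\mathcal B_t$, then $c\chi\in\mathcal B_t$ and $\|c\chi\|_t\le C\|c\|_\theta\|\chi\|_t$.*

**Proof** In Cauchy's formula for $c_k$, move the contour to $\partial\Omega_\theta$ through contours of bounded length, and substitute $s=1/w$. A weak limit gives $c_k=\int s^k\,d\mu(s)$. The complex measure $\mu$ has total variation at most $C\|c\|_\theta$ and is supported on $[-1,1]\cup\{|s|=1/R\}$.

Every such $s$ satisfies $s\Omega_t\subset\Omega_t$. The generating function of $c\chi$ is $\int\chi(sw)\,d\mu(s)$, which proves the bound. ■

Taking signs of Gaussians applies an arcsine to their correlations. Following Krivine [1979], we compensate in advance with a sine.

**Lemma 4 (Free Perturbations).** *There are a real $\vartheta\in\mathcal B_\theta$ and an $\eta>0$, both as small as desired, with the following property. For real $\chi\in\mathcal B_b$ with $\|\chi\|_b\le\eta$, let $\Sigma_\chi$ be the matrix on $T_d$ with unit diagonal and entry $\sin(\vartheta_k+\chi_k)$ at distance $k\ge1$. Then $\Sigma_\chi\succeq\frac12I$.*

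**Proof** Let $\nu_0$ be the semicircle law on $[-\theta,\theta]$, and put $\rho_k=\int\phi_k\,d\nu_0$. The Cauchy transform of $\nu_0$ is bounded, so (10) shows that $\rho\in\mathcal B_\theta$. For small $s\in(0,\frac12]$, Lemma 3 shows that the power series $\vartheta=\arcsin(s\rho)$ converges in $\mathcal B_\theta$, with norm $O(s)$.

By the same lemma, the sequence

$$\Delta:=\sin(\vartheta+\chi)-\sin\vartheta=\sin\chi+(\cos\vartheta-1)\sin\chi+\sin\vartheta\,(\cos\chi-1)$$

lies in $\mathcal B_b$ and has norm $O(\eta)$.

As a function of $z$, the product $(d+1)\beta\Delta(w)$ is holomorphic and $O(\eta)$ off $[-b,b]$. It respects complex conjugation and is $O(z^{-2})$ at infinity. It is therefore the Cauchy transform of a real measure $\nu$ on $[-b,b]$ with total mass zero and density $O(\eta)$. By (10), $\Delta_k=\int\phi_k\,d\nu$, and so

$$\Sigma_\chi=(1-s)I+\int\phi_{\operatorname{dist}(\cdot,\cdot)}\;d(s\nu_0+\nu).$$

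The density of $\nu_0$ is bounded below on $[-b,b]$. Thus $s\nu_0+\nu\ge0$ when $\eta$ is small. ■

Let $f_\chi$ be the sign of the centered Gaussian field with covariance $\Sigma_\chi$. We take $\|\vartheta\|_\theta+\eta\le\frac12$. Sheppard's arcsine formula then gives the covariances of this labeling:

$$c_k=\tfrac2\pi(\vartheta_k+\chi_k)\qquad(k\ge1).$$

Let $K(\chi)$ be the limit of $K_{ij}$ along its hub graphs. We now expand this limit in $\chi$. Since $|\zeta|<1/R$ and $R^2\ge8$, the function

$$z-S=\frac{1-3\zeta^2-R^2\zeta^4}{(d+1)\zeta(1-\zeta^2)}$$

is bounded away from zero. Fix $\vartheta$, and then $\eta$, so small that on $\Omega_\theta$

$$F:=\frac1{z-S-\frac2\pi\beta\vartheta(w)}\ \text{ is bounded},\qquad \tfrac2\pi\eta\,|\beta F|\le\tfrac12 .$$

For a bounded holomorphic function $E$ off $[-\theta,\theta]$, use its almost everywhere boundary values to define

$$\langle g,E\rangle=\frac1{2\pi\mathrm i}\int_{-\theta}^{\theta}g(x)\big(E(x-\mathrm i0)-E(x+\mathrm i0)\big)\,dx.$$

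This is at most $C\sup|E|$ in modulus, and it equals $\int g\,d\mu$ when $E$ is the Cauchy transform of $\mu$. Expanding (11) as a geometric series gives, for $t\in[-1,1]$,

$$K(t\chi)=K(0)-\frac12\sum_{m\ge1}t^m\Big\langle g,\ F\big(\tfrac2\pi\beta F\chi(w)\big)^m\Big\rangle. \tag{12}$$

The coefficient of $t^m$ is $O(2^{-m})$, uniformly in $\chi$.

### 4.3 Indistinguishability

We compare hub graphs of $f_0$ and $f_\chi$, choosing the numbers of copies so that the two have equal size. Non-hub vertices receive random names, and adjacency lists are ordered at random.

**Lemma 5 (Transcripts).** *Suppose that $\sum_k2k|\chi_k|\le\delta$, and fix $q$. Along the two sequences of hub graphs, the total variation distance between the transcripts of an algorithm is at most*

$$2\sqrt{q\delta}+o(1)\quad\text{for $q$ adaptive queries},\qquad C\sqrt q\,\delta+o(1)\quad\text{for $q$ walk steps}.$$

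**Proof** Call a vertex a root if the algorithm first meets it as a neighbor of a hub, or by naming it unprompted. With probability tending to one, the roots lie in different copies. Their labeled balls of radius $q+1$ converge in law to balls in independent labeled trees. For a neighbor of a hub, we multiply the labels of its tree by the global sign that gives the root the required label.

A query exposes at most two new vertices, and its answer can be simulated from the labels of the exposed vertices. It thus suffices to consider an algorithm that adaptively reads at most $2q$ values from independent copies of the Gaussian field.

*Factoring the difference.* We use a standard factorization on trees [Bożejko and Picardello, 1993]. Fix an end of $T_d$, and let $p(v)$ be the neighbor of $v$ towards it. The kernel

$$J_k(u,v)=\sum_{l=0}^k\mathbf 1[p^l(u)=p^{k-l}(v)]$$

is the indicator that $\operatorname{dist}(u,v)\in\{k,k-2,\dots\}$. With $J_{-1}=0$, the indicator of distance $k\ge1$ is $J_k-J_{k-2}$. This is a signed sum of $2k$ inner products of unit vectors.

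At distance $k$, the entries of $\Sigma_\chi-\Sigma_0$ have modulus at most $|\chi_k|$. Taking direct sums, we obtain vectors with

$$(\Sigma_\chi-\Sigma_0)_{uv}=\langle x_u,y_v\rangle,\qquad \|x_u\|^2,\|y_v\|^2\le\delta.$$

The matrices $\Pi^\pm_{uv}=\frac14\langle x_u\pm y_u,x_v\pm y_v\rangle$ are positive semidefinite, with diagonals at most $\delta$. Since $\Sigma_\chi-\Sigma_0$ is symmetric,

$$\Sigma_0+\Pi^+=\Sigma_\chi+\Pi^-. \tag{13}$$

*Adding a weak field.* Let $Z$ have covariance $\Sigma\succeq\frac12I$, and let $Y$ be an independent centered Gaussian field with variances at most $\delta$. Write $Z$ as $Z'$ plus independent white noise of variance $\frac12$. Condition on $Z'$, $Y$ and the algorithm's coins.

By convexity and the chain rule, the relative entropy of the transcript on $Z$ with respect to that on $Z+Y$ is at most $\mathbb E\sum_lY(v_l)^2$. Here $v_l$ are the distinct vertices read in the run on $Z$. They are independent of $Y$, so the bound is at most $2q\delta$. Pinsker's inequality gives distance at most $\sqrt{q\delta}$. Applying this to both sides of (13) proves the first claim.

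*Walks.* In the limit, a walk transcript can be generated from $q$ independent excursions. Each consists of a path, whose law does not depend on $\chi$, and a sign recording whether the hub changes. If the ends of the path are at distance $k$, the sign has conditional mean $c_k$.

For $k=0$ the two means agree. For $k\ge1$ they lie in $[-\frac12,\frac12]$ and differ by at most $\delta$. Each excursion therefore contributes $O(\delta^2)$ to the relative entropy, and Pinsker's inequality gives the second claim. ■

### 4.4 Analytic Continuation

**Proof of the lower bounds in Theorem 1** Appendix A shows that $\kappa_{\rm walk}\ge\kappa\ge2$. Treat either exponent, assume it is finite, and let $\kappa'$ be any larger number. Put

$$\omega=1/\kappa'\ \text{ for general algorithms},\qquad \omega=2/\kappa'\ \text{ for walk algorithms}.$$

In both cases $\omega<1$. It suffices to prove that $\alpha\ge\pi\omega/2$.

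*A bound on the linear term.* There are algorithms of cost $O(\epsilon^{-\kappa'})$. If $|K(t\chi)-K(0)|>2\epsilon$, their transcripts on the two sequences of hub graphs must eventually be at distance at least $1/3$. For $\sum2k|\chi_k|\le\delta\le\frac12$, Lemma 5 therefore gives

$$|K(t\chi)-K(0)|\le C\delta^\omega\qquad(-1\le t\le1).$$

Truncate (12) at degree $m=\lceil\log_2(1/\delta)\rceil$, at a cost of $O(\delta)$. By Bernstein's inequality for polynomials, the derivative at zero of a polynomial of degree $m$ is at most $m$ times its maximum modulus on $[-1,1]$. Hence

$$\big|\langle g,\beta F^2\chi(w)\rangle\big|\le C\delta^\omega\log(1/\delta). \tag{14}$$

The domain $\Omega_b$ is symmetric under conjugation, so taking real or imaginary parts of a sequence does not increase its norm. Thus (14) also holds for complex $\chi$ with $\|\chi\|_b\le\eta$, with twice the constant.

*Test sequences.* Define $u$ by (3), now using the branch $0<\operatorname{Im}u<2\pi$ on $\hat{\mathbb C}\setminus[-b,b]$. Its imaginary part is $0$ on the upper side of the cut, $2\pi$ on the lower side, and $\pi$ on the rest of the real line. It is at least $\pi/2$ wherever $|z|>b$.

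For $\xi\ge0$, take

$$\chi(w)=\frac\eta R\,w\,e^{\mathrm i\xi u}.$$

Then $\|\chi\|_b\le\eta$. By (8), there is a $w_0>1$ such that $|w|\le w_0$ implies $|z|>b$. Cauchy's estimate gives $|\chi_k|\le Ce^{-\pi\xi/2}w_0^{-k}$. For large $\xi$, we may thus use $\delta=Ce^{-\pi\xi/2}$ in (14).

All boundary values of $\chi$, except those on the upper side of $[-b,b]$, are $O(e^{-\pi\xi})$. For any $0<a<\pi\omega/2$, it follows that

$$\int_{-b}^b g(x)\,\big(w\beta F^2e^{\mathrm i\xi u}\big)(x+\mathrm i0)\,dx=O(e^{-a\xi})\qquad(\xi\to\infty). \tag{15}$$

*Continuation.* Put $\psi(u)=w\beta F^2\,dz/du$. This function is holomorphic on $0<\operatorname{Im}u<\pi/2$. There $|z|<b$, so $|w|$, $|\beta|$ and $|F|$ are bounded above and away from zero. Since $dz/du=\frac b2\cosh^{-2}(u/2)$, the modulus $|\psi|$ is comparable to $e^{-|\operatorname{Re}u|}$.

For real $u$, let $h(u)=g(b\tanh(u/2))\,\psi(u+\mathrm i0)$. Then $h\in L^1\cap L^2$, and (15) says that $\hat h(-\xi)=O(e^{-a\xi})$. Consequently

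$$\tilde h(u)=\frac1{2\pi}\int_{\mathbb R}\hat h(\xi)e^{\mathrm i\xi u}\,d\xi$$

is holomorphic on $0<\operatorname{Im}u<a$. By Plancherel's theorem, it tends to $h$ in $L^2$ as $\operatorname{Im}u\downarrow0$.

The holomorphic function $\tilde h/\psi$ thus tends, locally in $L^2$, to the real continuous function $g(b\tanh(u/2))$. Reflection and Morera's theorem extend the latter holomorphically to $|\operatorname{Im}u|<a$. In other words, $g$ extends to $b\mathcal L_a$.

This holds for every $b<1$, and these nested lenses exhaust $\mathcal L_a$. Letting $a\uparrow\pi\omega/2$ gives $\alpha\ge\pi\omega/2$. Letting $\kappa'$ decrease to the exponent in question proves (1). ■

## 5 Conclusions

For a non-affine kernel function that is analytic at the ends of the spectrum, a single angle determines the query exponent of an entry. For a polynomial regularizer, that angle can be read off its roots. Independent walks attain the optimal exponent when the lens is the full disc. For $0<\alpha<\pi/2$ forking is strictly better, and for $0<\alpha\le\pi/4$ it halves the exponent.

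The result concerns the upper limit as $\epsilon\to0$ with $r$ fixed, and the lower bound uses two vertices of very large degree. We have not determined the exponent for graphs of bounded degree. For kernels with a singularity at an end of the spectrum, such as fractional powers, we prove only the lower bound.

## A The Sampling Bound

**Lemma 6.** *If $g$ is continuous and not affine, then $Q(\epsilon)=\Omega(\epsilon^{-2})$.*

**Proof** Since $g$ is not affine, there is an $\ell\ge2$ with

$$\int_0^{2\pi}g(\cos\varphi)\cos(\ell\varphi)\,d\varphi\ne0. \tag{16}$$

Let $t\in(0,1)$ be rational, and let $N$ be large with $tN$ an integer. Join $i$ and $j$ by $2tN$ internally disjoint paths of length $\ell$. Attach $(1-t)N$ cycles of length $\ell$ at each of $i$ and $j$. For $\ell=2$, use two pendant edges in place of each cycle. Both hubs have degree $2N$.

The hub visits of a walk from $i$ can be generated from a simple random walk $S_k$ on $\mathbb Z$. The walk is at a hub when $S_k\in\ell\mathbb Z$. Each passage to an adjacent multiple of $\ell$ switches hubs independently with probability $t$. The directions of the passages are fair signs, independent of one another and of the visit times.

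Put $\cos\varphi=1-2t$. Each passage contributes a factor $\cos\varphi$ to both sides of the first equality in

$$P^k(i,i)-P^k(i,j)=\mathbb E\big[\mathbf 1[S_k\in\ell\mathbb Z]\,e^{\mathrm i\varphi S_k/\ell}\big]=\frac1\ell\sum_{m=0}^{\ell-1}\cos^k\frac{\varphi+2\pi m}{\ell}.$$

The sum $P^k(i,i)+P^k(i,j)$ is the same expression at $\varphi=0$. Polynomial approximation now gives

$$K_{ij}=\frac{\bar g(0)-\bar g(\varphi)}2,\qquad \bar g(\varphi)=\frac1\ell\sum_{m=0}^{\ell-1}g\Big(\cos\frac{\varphi+2\pi m}\ell\Big).$$

The function $\bar g$ is even and $2\pi$-periodic, and $\int_0^{2\pi}\bar g(\varphi)\cos\varphi\,d\varphi$ equals the integral in (16). Hence $K_{ij}$ is a nonconstant continuous function of $t$.

Fix two rationals in $(0,1)$ at which its values differ. Subdividing the interval between them gives rationals $t,t'$ with $|t-t'|=O(\epsilon)$ whose entries differ by more than $2\epsilon$.

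Pad both graphs with disjoint edges to $2N^2$ vertices, and randomize names and adjacency lists. As $N\to\infty$, an unseen vertex named by the algorithm lies in the padding with probability tending to one. Thus $q$ queries can be simulated from $q$ independent Bernoulli variables of mean $t$ or $t'$, which record whether an edge at a hub starts a connecting path. Distinguishing the two means requires $q=\Omega(\epsilon^{-2})$. ■
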